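\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem*{prop}{Proposition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\PP}{\mathbb P}
\newcommand{\mm}{\mathfrak m}
\newcommand{\qq}{\mathfrak q}

\begin{document}

\title{Band matrix graphs to all orders: Poisson spectral weights\\
and uniform Voronoi cells on non-orientable surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find an identity which holds in every order of the topological expansion
for Gaussian band matrices with a step or block-step profile, real or complex,
of any width. It shows that the local density of states at a cut is a gamma
process. Hence the eigenvalues of the half-line matrix, marked by their
weights, form an exact Poisson process. The graphs of the real ensemble encode
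distances in quadrangulations of arbitrary surfaces. We deduce that on every
closed surface, orientable or not, the Voronoi cells of $k$ random vertices of
a large uniform bipartite quadrangulation have masses asymptotically uniform
on the simplex. This proves the non-orientable extension of Chapuy's
conjecture together with the conjecture itself. A non-Hermitian version of the
identity gives an exactly uniform law, with ties broken by a leftmost rule, for
bipartite maps of any orientable genus with arbitrary prescribed face degrees.
For planar maps without faces of degree two we show that ties are negligible,
however large the faces are.
\end{abstract}

\section{Introduction}\label{s1}

Random band matrices are the standard model of a thick disordered wire. Their
localization length grows as the square of the band width. This was predicted
by the supersymmetric method \cite{FM} and has now been proved for large
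classes of ensembles \cite{YY,ER,Dr}. For the related multichannel white-noise
operator, several quantities at one energy are known exactly \cite{FLD,Fy,Gr}.
Much less is known exactly about correlations between different energies.

Silvestrov \cite{Sil} studied these correlations by summing Feynman graphs,
ordered by topology as in two-dimensional gravity. His leading-order correlator
of local densities vanishes at coinciding points, and his first correction to
the level correlator emerges only after large cancellations. In this paper we
find a local density for which the cancellation is complete in every order. We
then read the same graphs as random surfaces, and the cancellation becomes a
theorem about their metric.

Let the matrix indices be pairs $x=(i,a)$, with a \emph{level} $i\in\mathbb Z$
and $a\in\{1,\dots,W\}$. The ensemble is centered Gaussian, with
\begin{equation}\label{ens}
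\overline{H_{xy}H_{zu}}
=\mathbf 1_{|i-j|\le r}\,
(\delta_{xu}\delta_{yz}+\Theta\,\delta_{xz}\delta_{yu}),
\end{equation}
where $i,j$ are the levels of $x,y$ and $r\ge1$. The matrices are complex
Hermitian for $\Theta=0$ and real symmetric for $\Theta=1$. We put
$\beta=2/(1+\Theta)$. The case $W=1$ is the ordinary band matrix, and $r=1$ is
Wegner's orbital model.

Cut the chain between the levels $0$ and $1$. Let $H_+$ be the restriction of
$H$ to the positive levels. Let $B$ be the part of $H$ with rows at positive
levels and columns at the other levels. Our local density of states is
\begin{equation}\label{rho}
\rho(dE)=\Tr B^*\,\mathbf 1_{dE}(H_+)\,B .
\end{equation}
It is the spectral density of the self-energy which the right half of the
chain induces on the left half. We prove that its values on disjoint sets of
energies are independent gamma variables, for all $W$ and $r$.

The geometric problem is the following. In a metric space with a probability
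measure $\mu$, choose independent points $s_1,\dots,s_k$ with law $\mu$ and put
\begin{equation}\label{Y}
Y_i=\mu\{x:\ d(x,s_i)<d(x,s_j)\text{ for all }j\ne i\}.
\end{equation}
Chapuy \cite{Ch} conjectured that $(Y_1,\dots,Y_k)$ is uniform on the simplex
for the Brownian surface of any genus, the scaling limit of uniform bipartite
quadrangulations \cite{BM}. In Section 4 of his paper he suggested that the
same holds on non-orientable surfaces. We prove this for every closed surface
and every $k$. The non-orientable case comes from the M\"obius graphs of the
real ensemble. On orientable surfaces we also treat arbitrary prescribed even
face degrees.

Chapuy proved $\overline{Y_1Y_2}=1/6$ for $k=2$ and
$\overline{Y_1Y_2Y_3}=1/60$ for $k=3$ in every genus. Guitter \cite{Gu}
obtained the uniform law for $k=2$ on the sphere by a computer-assisted
calculation which is not fully rigorous. Sun \cite{Sun} represents the volumes
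in the Brownian map by marked schemes. The uniform law is known for random
trees and for one-face maps on any surface \cite{AA}, which belong to a
different universality class.

On the matrix side, the tridiagonal case $W=r=1$ of our gamma law is known from
$\beta$-ensembles at high temperature \cite{DE,DS,NTT}. Solvable block
tridiagonal ensembles of finite size were found in \cite{RV}. The vector field
we use is the Toda flow, whose action on spectral weights and on band matrices
is classical \cite{Mo,DLNT}. Its Gibbs measures in the tridiagonal case are
studied in \cite{Sp}. The encodings of maps by labels are those of
\cite{Mi,CD,Be,BDG,BFG}, and the level loops of Section \ref{s4} come from
\cite{CD,Be}.

The paper is arranged as follows. Section \ref{s2} describes the graphs.
Section \ref{s3} gives all correlation functions of $\rho$. Section \ref{s4}
derives an exact law for the cells of a quadrangulation of any surface, and
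Section \ref{s5} does the same for arbitrary face degrees on orientable
surfaces. In Section \ref{s6} we show that ties are negligible and obtain the
limit law of (\ref{Y}).

\section{Diagrammatic technique}\label{s2}

For a real polynomial $f$ put
\[
S[f]=\Tr B^*f(H_+)B,\qquad S_n=\Tr B^*H_+^nB .
\]
These are polynomials in finitely many matrix entries. We write $\kappa$ for
joint cumulants.

A \emph{map} is a graph embedded in a closed connected surface $\Sigma$ so that
all faces are discs, taken up to homeomorphism. A \emph{root} is a corner with
a chosen orientation. Rooted maps have no non-trivial automorphisms. The Euler
characteristic of $\Sigma$ is $\chi$.

Let $r=1$. Then $S_n$ is a sum over indices placed at the corners of a polygon
with $n+2$ sides. One corner has level $0$ and all others have positive levels.
By Wick's theorem, $\kappa(S_{n_1},\dots,S_{n_k})$ is a sum over connected
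gluings of $k$ such polygons. For $\Theta=1$ two sides may be glued in either
direction. For $\Theta=0$ only the direction which respects the orientations is
allowed. Each vertex of the glued map carries a level and a factor $W$.

Accordingly, let $\mathcal M_\Sigma(n_1,\dots,n_k)$ be the set of maps on
$\Sigma$ with the following data.
\begin{itemize}
\item There are $k$ numbered faces. Face $i$ has $n_i+2$ sides and a
distinguished oriented corner.
\item The vertices have labels in $\{0,1,2,\dots\}$, which change by at most
one along each edge.
\item The corners with label $0$ are exactly the distinguished ones.
\end{itemize}
Such a map has $\chi+n/2$ vertices, where $n=\sum n_i$. Therefore
\begin{equation}\label{wick}
\kappa(S_{n_1},\dots,S_{n_k})=
\begin{cases}
\sum_{\Sigma}|\mathcal M_\Sigma(n_1,\dots,n_k)|\,W^{\chi+n/2},&\Theta=1,\\[3pt]
2^{1-k}\sum_{\Sigma\text{ orientable}}
|\mathcal M_\Sigma(n_1,\dots,n_k)|\,W^{\chi+n/2},&\Theta=0 .
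\end{cases}
\end{equation}
The factor $2^{1-k}$ appears because, on an orientable surface, the faces
$2,\dots,k$ can be reoriented to agree with the first one.

\section{Correlation functions}\label{s3}

\begin{prop}
For all $W,r\ge1$ and real polynomials $f_1,\dots,f_k$,
\begin{equation}\label{main}
\kappa(S[f_1],\dots,S[f_k])
=(2/\beta)^{k-1}(k-1)!\ \overline{S[f_1\cdots f_k]} .
\end{equation}
\end{prop}

\begin{proof}
Keep only the levels $1-r,\dots,L$. For large $L$ this changes none of the
variables involved. Let $\mathcal H$ be the real space of Hermitian matrices on
these levels, real symmetric if $\beta=1$, with
$\langle Z,Z'\rangle=\Tr ZZ'$. Let $\mathcal B\subset\mathcal H$ be the
subspace of band matrices. The density of $H$ on $\mathcal B$ is proportional
to $\exp(-\beta\langle H,H\rangle/4)$.

Write $Z_>,Z_0,Z_<$ for the parts of $Z$ above, on and below the diagonal of
$W\times W$ blocks, and put $T(Z)=Z_>+Z_0/2$. For $Z\in\mathcal H$ and
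$H\in\mathcal B$, let $\Lambda(Z)H\in\mathcal H$ agree with $[T(Z),H]$ below
the block diagonal, and with the Hermitian part of $[T(Z),H]$ on it. Since
$T(Z)$ is block upper triangular, $\Lambda(Z)H\in\mathcal B$. Moreover,
\begin{equation}\label{anti}
\langle Z',\Lambda(Z)H\rangle=2\operatorname{Re}\Tr H\,[T(Z'),T(Z)]
\end{equation}
is antisymmetric in $Z$ and $Z'$.

Fix $f$, and let $P=f(H_+)$, extended by zero to the other levels. Let $D$ be
the derivative along the vector field $\dot H=\Lambda(P)H$ on $\mathcal B$. We
have $T(P)=P/2+K$, where $K=(P_>-P_<)/2$ is anti-Hermitian. Since $P$ commutes
with $H_+$,
\[
\dot H_+=[K,H_+],\qquad \dot B=(P/2+K)B,
\]
and the entries between non-positive levels do not move. The terms with $K$
cancel in traces, so
\begin{equation}\label{flow}
DS[g]=S[fg],\qquad D\langle H,H\rangle=2S[f].
\end{equation}

We compute the divergence. For an orthonormal basis $(e_\alpha)$ of
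$\mathcal B$,
\[
\dv D=\sum_\alpha\langle e_\alpha,\Lambda(\partial_\alpha P)H\rangle
+\sum_\alpha\langle e_\alpha,\Lambda(P)e_\alpha\rangle .
\]
The first sum may be extended to an orthonormal basis of $\mathcal H$, because
$\Lambda(Z)H\in\mathcal B$ for every $Z$. Now $P$ is the gradient on
$\mathcal H$ of $\Tr\tilde f(H_+)$, where $\tilde f'=f$. The first sum is thus
the contraction of a symmetric Hessian with the antisymmetric form
(\ref{anti}), and it vanishes.

The second sum is the trace of the linear map $\Lambda(P)$. The off-diagonal
blocks of $P$ move each block of $H$ strictly closer to the diagonal, so they
contribute nothing. The diagonal blocks of $P$ send $H_{ii}$ to zero, and send
$H_{ij}$ with $i>j$ to $(P_{ii}H_{ij}-H_{ij}P_{jj})/2$. Hence
\[
\dv D=\frac{\beta W}{2}\sum_{0<i-j\le r}(\tr P_{ii}-\tr P_{jj}).
\]
We have $P_{ii}=0$ for $i\le0$. Each level $1\le i\le L-r$ occurs $r$ times
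with each sign. So $\dv D$ depends only on entries within a bounded distance
of the level $L$.

Let $\Phi$ be a polynomial in the variables $S[g]$. For large $L$ it is
independent of $\dv D$. Integration by parts and (\ref{flow}) give
\[
\overline{D\Phi}+\overline{\Phi}\ \overline{\dv D}
=\tfrac\beta2\,\overline{S[f]\,\Phi}.
\]
The choice $\Phi=1$ determines $\overline{\dv D}$, and we obtain
\begin{equation}\label{ward}
\overline{S[f]\,\Phi}-\overline{S[f]}\ \overline\Phi
=(2/\beta)\,\overline{D\Phi}.
\end{equation}
Apply this with $f=f_1$ to the formal series
$\Phi=\exp\sum_{i\ge2}t_iS[f_i]$. Divide by $\overline\Phi$ and take the
coefficient of $t_2\cdots t_k$:
\[
\kappa(S[f_1],\dots,S[f_k])=\frac2\beta\sum_{i=2}^k
\kappa(S[f_2],\dots,S[f_1f_i],\dots,S[f_k]).
\]
Induction on $k$ gives (\ref{main}).
\end{proof}

For $k=2$, formula (\ref{main}) says that the connected correlator of
$\rho(E_1)$ and $\rho(E_2)$ is
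$(2/\beta)\,\overline{\rho(E_1)}\,\delta(E_1-E_2)$. The regular parts of all
graphs cancel. The higher cumulants determine the whole law.

\begin{theorem}\label{t1}
For the ensemble (\ref{ens}), with any $W,r\ge1$ and $\Theta\in\{0,1\}$, the
operator $H_+$ almost surely has pure point spectrum. The pairs
$(E,w=\rho(\{E\}))$, where $E$ runs over its eigenvalues, form a Poisson
process with intensity
\begin{equation}\label{poi}
\tfrac\beta2\ \overline\rho(dE)\ e^{-\beta w/2}\,\frac{dw}{w}.
\end{equation}
In particular, almost surely the $j$-th largest weight is
$\exp(-(1+o(1))j/\theta)$ as $j\to\infty$, where $\theta=\beta W^2r(r+1)/4$.
\end{theorem}

\begin{proof}
Grouping $r$ levels together makes $H_+$ a block Jacobi matrix with
independent, identically distributed off-diagonal blocks. By Carleman's
criterion it is almost surely essentially self-adjoint, and
$S[f]=\int f\,d\rho$. Wick's theorem gives $\overline{S_{2n}}\le(Cn)^n$ for
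$n\ge1$, so $\overline\rho$ has exponential moments.

Let $\rho'=\sum w\,\delta_E$ be built from the Poisson process (\ref{poi}).
This is a gamma process, and the cumulants of $\int f_i\,d\rho'$ are the right
side of (\ref{main}). So the measures $\overline{\rho^{\otimes k}}$ and
$\overline{\rho'^{\otimes k}}$ on $\mathbb R^k$ have the same moments. The
second has exponential moments, hence they are equal. Therefore the masses of
finitely many disjoint sets have the same joint moments under $\rho$ and
$\rho'$. Under $\rho'$ they are independent gamma variables, whose law is
determined by the moments. Thus $\rho$ and $\rho'$ have the same law.

The outermost blocks of the band are almost surely invertible. So the range of
$B$ consists of the first $r$ levels and is cyclic for $H_+$. Consequently
$\rho$ has the same null sets as the spectral resolution of $H_+$, and the
spectrum is pure point. Spectral averaging over the Gaussian diagonal entries
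shows that $\overline\rho$ has no atoms. Distinct Poisson points therefore have
distinct energies. Finally $\overline\rho(\mathbb R)=W^2r(r+1)/2$, so the number
of weights above $e^{-t}$ is almost surely asymptotic to $\theta t$.
\end{proof}

The constant $\theta$ displays the quadratic dependence on the band width
exactly, at every width.

\section{Voronoi cells on an arbitrary surface}\label{s4}

Fix a closed surface $\Sigma$. Let $Q(p)$ be the number of rooted bipartite
quadrangulations of $\Sigma$ with $p\ge1$ faces, and assume $Q(p)>0$. We use the
following theorem of Chapuy and Do\l\k{e}ga \cite{CD}.

\medskip\noindent
(CD) \emph{These quadrangulations are in bijection with the rooted one-face
maps on $\Sigma$ with $p$ edges whose vertices have labels $\ge1$, changing by
at most one along edges, with root label $1$. The number of edges joining the
distances $j-1$ and $j$ from the root vertex equals the number of corners with
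label $j$.}
\medskip

Removing the leaf with label $0$ shows that $|\mathcal M_\Sigma(2p)|=Q(p)$.
Now insert (\ref{wick}) into (\ref{main}). The case $\Theta=0$ gives an
identity for the sum over orientable surfaces. Subtracting it from the case
$\Theta=1$ gives the same identity for the non-orientable ones. Within each
class the power of $W$ determines the surface. Hence, for every $\Sigma$,
\begin{equation}\label{count}
|\mathcal M_\Sigma(n_1,\dots,n_k)|=2^{k-1}(k-1)!\;Q(p)
\qquad\text{whenever }n_1+\dots+n_k=2p .
\end{equation}

Let $\mathcal Q_k$ be the set of bipartite quadrangulations $\qq$ of $\Sigma$
with $p+k$ faces and $k$ distinct leaves $s_1,\dots,s_k$ of the same colour,
each with an orientation of its corner. We call these leaves \emph{sources}.

The face around a source collapses to an edge when the source is deleted.
Conversely, $s_k$ can be inserted into an element of $\mathcal Q_{k-1}$ by
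opening any of the $2p+k-1$ edges not incident to a source, with two choices of
orientation. For $k=1$ the collapsed face gives a root. Thus
\begin{equation}\label{Qk}
|\mathcal Q_k|=2^{k-1}(2p+1)\cdots(2p+k-1)\,Q(p).
\end{equation}

On a non-orientable surface there is no leftmost geodesic, so ties need another
rule. Label each vertex of $\qq$ by its distance to the set of sources minus
one. Each face then has one of two types, with $j\ge1$. Inside it we draw
segments joining midpoints of sides.
\begin{itemize}
\item Type $(j,j-1,j,j-1)$. Draw two segments, each cutting off a corner with
label $j-1$.
\item Type $(j,j-1,j-2,j-1)$. Draw a segment cutting off the top corner. If
$j\ge2$, draw another cutting off the bottom corner.
\end{itemize}
The segments form closed \emph{level loops}. Orient each loop, and draw one
\emph{wall} in each face. In the first type the wall is the diagonal between
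the corners with label $j$. In the second type it runs from the top corner to
an adjacent corner, along the side through which the top segment enters the
face.

\begin{theorem}\label{t2}
Let $\Sigma$ be any closed surface. For every $\qq\in\mathcal Q_k$ and every
orientation of its level loops, the walls form a map with $k$ faces, each
containing one source. Let $C_i$ be the set of edges of $\qq$ in the face of
$s_i$. Both ends of every edge in $C_i$ have $s_i$ among their nearest sources.

If $\qq$ is uniform in $\mathcal Q_k$ and the loops are oriented by independent
fair coins, then $(|C_1|-2,\dots,|C_k|-2)$ is exactly uniform on the $k$-tuples
of non-negative integers with sum $2p$.
\end{theorem}

\begin{proof}
Take $\mm\in\mathcal M_\Sigma(n_1,\dots,n_k)$ with $\sum n_i=2p$. For $j\ge1$,
a \emph{$j$-arc} is a maximal run of consecutive corners of a face with labels
$\ge j$. It begins and ends with label $j$ and is flanked by corners with label
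$j-1$. Every side of an edge with labels $(j-1,j)$ is an end of exactly one
$j$-arc. Joining the arcs across these edges produces closed loops. Choose an
orientation $o$ of all of them.

In each $j$-arc, draw a chord from every corner with label $j$ to the flank at
the terminal end of the arc. Arcs are nested or disjoint, so the chords can be
drawn without crossings. In face $i$, attach a new leaf $s_i$ with label $-1$
to the distinguished corner. Place it between the initial side of the $1$-arc
and the first chord of that arc, and give it the orientation of the
distinguished corner.

The chords cut the faces into regions, each containing exactly one side of
$\mm$. There are three cases.
\begin{enumerate}
\item A side with labels $(j,j)$ lies in a triangle $(j,j,j-1)$.
\item The terminal side of a $j$-arc forms a $2$-gon with the last chord of the
arc.
\item The initial side of a $j$-arc lies in a quadrangle $(j,j-1,j-2,j-1)$. Its
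other sides are the first chord of the arc and the chords issued from the two
flanks. For $j=1$ the last two are the two sides of the new leaf edge.
\end{enumerate}
Erase the edges of $\mm$. An edge $(j,j)$ merges two triangles. An edge
$(j-1,j)$ has one terminal and one initial side, because its loop is oriented,
so it merges regions of the second and third kinds. All resulting faces are
quadrangles, and we obtain an element $\qq\in\mathcal Q_k$.

Labels change by exactly one along the edges of $\qq$. From a corner of face
$i$ with label $j$, successive chords reach $s_i$ in $j+1$ steps. So the labels
are the distances to the sources minus one, and $s_i$ is a nearest source for
both ends of every edge in face $i$. There are $n_i+2$ such edges, one for each
corner.

Two consecutive chords of a $j$-arc meet at a corner of $\qq$ with label $j-1$,
which is cut off by a segment. The last chord of an arc and the first chord of
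the next arc are the two upper sides of a face of the second type. Hence the
loops of $\mm$ correspond bijectively to the level loops of $\qq$, and $o$
orients the latter. With this orientation the erased edges are precisely the
walls. It follows that $(\mm,o)\mapsto(\qq,o)$ is injective and preserves the
number $\lambda$ of loops.

Give each pair the weight $2^{-\lambda}$. The total weight of all pairs
$(\qq,o)$ is $|\mathcal Q_k|$. By (\ref{count}), the total weight of all pairs
$(\mm,o)$ is
\[
\binom{2p+k-1}{k-1}\,2^{k-1}(k-1)!\;Q(p),
\]
which equals $|\mathcal Q_k|$ by (\ref{Qk}). So the injection is onto. This
proves the first part of the theorem. The probability that $|C_i|=n_i+2$ for
all $i$ is then $|\mathcal M_\Sigma(n_1,\dots,n_k)|/|\mathcal Q_k|$, which is
constant by (\ref{count}).
\end{proof}

\section{Faces of arbitrary degree}\label{s5}

In this section the surface is oriented, of genus $g$, and homeomorphisms
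preserve the orientation. Consider maps with a proper black and white colouring
of the vertices and with face degrees $2d_1,\dots,2d_m$. They have
$n=\sum d_j$ edges. Attach $k$ numbered \emph{legs}, that is dangling
half-edges, in corners of white vertices. Legs do not count towards the face
degrees.

The level of a vertex is its distance to the nearest vertex with a leg. Edges
and legs are called \emph{links}. A link is \emph{descending} at a vertex if it
is a leg or leads to a lower level. The \emph{parent} of an edge is the first
descending link met by turning counterclockwise from it at its lower end.
Successive parents follow a geodesic to a leg; this is the leftmost rule. Let
$C_i$ be the set of edges which lead to leg $i$.

\begin{theorem}\label{t3}
Fix any $g,k$ and $d_1,\dots,d_m\ge1$ for which such maps exist. For a uniform
map with $k$ legs, $(|C_1|,\dots,|C_k|)$ is exactly uniform on the $k$-tuples
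of non-negative integers with sum $n$.
\end{theorem}

\begin{proof}
\emph{Encoding.} The parent relation organizes the links into $k$ plane trees
rooted at the legs. For a link $u$, let $\sigma u$ be the next descending link
counterclockwise at the vertex where $u$ is descending. The permutation
$\sigma$ preserves depth, and its cycles are the vertices. The cyclic order at
a vertex is
\[
\text{children of }u,\quad u,\quad\text{children of }\sigma u,\quad\sigma u,\quad\dots
\]
Conversely, any $k$ plane trees and any depth-preserving $\sigma$ define by
this formula a possibly disconnected map with legs, in which depths are levels.

Let $\gamma$ be the cyclic depth-first order in each tree. Trace a face by
always leaving along the next link counterclockwise, and by turning back at the
end of a leg. After ascending a link $u$, the next link ascended is
$\gamma\sigma u$. So the faces correspond to the cycles of $\gamma\sigma$, or
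equivalently of $\sigma\gamma$. Half the degree of a face is the number of
edges in its cycle.

\emph{Matrix model.} Take levels $1,\dots,L$, each of size $W$. Let $X$ have
independent standard complex Gaussian entries in the blocks $X_{ij}$ with
$i\le j+1$, and zeros elsewhere. Let $B$ be an independent $LW\times W$ matrix,
standard complex Gaussian at level $1$ and zero elsewhere. Put
\[
S_n=\Tr B^*X^nB=\sum B^*_{a\,x_{n+1}}X_{x_{n+1}x_n}\cdots X_{x_2x_1}B_{x_1a},
\qquad R_d=\Tr(X^*)^d .
\]
The levels of $x_1,\dots,x_n$ start at $1$ and increase by at most one at each
step. They are thus the depths of the non-root nodes of a plane tree, in
depth-first order. Assign the index $x_t$ and the letter $X_{x_{t+1}x_t}$ to
the $t$-th node.

Consider a connected Wick pairing in
$\kappa(S_{n_1},\dots,S_{n_k},R_{d_1},\dots,R_{d_m})$. The pairing of $B^*$
with $B$ is a permutation $\pi$ of the roots. The pairing of $X$ with $X^*$
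gives a permutation $\varphi$ of the other nodes, with numbered cycles of
lengths $d_j$ and a marked element in each cycle.

Let $\hat\gamma$ send each non-root node to the next one in its tree, and send
the last node to the first node of the next non-empty tree along $\pi$. The
pairing forces the indices at $\hat\gamma u$ and $\varphi u$ to agree. Define
$\sigma=\varphi\hat\gamma^{-1}$ on non-root nodes and $\sigma=\pi$ on roots.
Then $\sigma$ preserves depth, each of its cycles contributes $W$, and
$\sigma\gamma$ induces $\varphi$ on the edges. Every connected map arises in
this way. Thus, for large $L$,
\begin{equation}\label{wick2}
\kappa(S_{n_1},\dots,S_{n_k},R_{d_1},\dots,R_{d_m})
=c\sum_{\text{maps with }|C_i|=n_i}W^{\,n-m+2-2g}.
\end{equation}
Here $c$ counts the numberings and markings of the faces and depends only on
the $d_j$.

\emph{The identity.} Treat $X$, $X^*$, $B$, $B^*$ as independent variables, in
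the sense of complex derivatives. Put $P=X^{n_1}$ and $P_\ge=P_0+P_>$. Define
\[
DX=[P_\ge,X]=-[P_<,X],\qquad DX^*=-[P_<,X^*],\qquad DB=P_\ge B,\qquad DB^*=0 .
\]
This respects the shapes of all four matrices. Since $B^*P_<=0$, we have
\[
DS_l=S_{l+n_1},\qquad DR_d=0,\qquad D(\Tr XX^*+\Tr B^*B)=S_{n_1}.
\]
The variables $X^*$ contribute nothing to $\dv D$, because $P_<$ shifts the
block diagonals. The variables $B$ contribute $W\tr P_{11}$.

For $X$, write $DX=\Lambda(P)X$, where
$\Lambda(Z)X=[Z_\ge,X]_\le-[Z_<,X]_>$. This has the shape of $X$ for every $Z$,
and
\[
\Tr Z'\Lambda(Z)X=\Tr X\big([Z'_\ge,Z_\ge]-[Z'_<,Z_<]\big)
\]
is antisymmetric. Also $P$ is a gradient for the symmetric form $\Tr ZZ'$. As
in Section \ref{s3}, the terms with derivatives of $P$ therefore cancel. What
remains is the trace of $\Lambda(P)$. Only the blocks $X_{i+1,i}$ contribute to
it, and they give $W(\tr P_{LL}-\tr P_{11})$. Altogether
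$\dv D=W\tr P_{LL}$.

Write $R$ for the list $R_{d_1},\dots,R_{d_m}$. Integration by parts, applied
to a formal exponential as before, gives for $k\ge2$
\begin{align*}
\kappa(S_{n_1},\dots,S_{n_k},R)
={}&\sum_{i=2}^k\kappa(S_{n_2},\dots,S_{n_i+n_1},\dots,S_{n_k},R)\\
&+W\kappa(\tr P_{LL},S_{n_2},\dots,S_{n_k},R).
\end{align*}
Along a closed index path of length $d$ in $X$ or $X^*$, the levels differ by
less than $d$. So for large $L$ no connected graph joins level $1$ to level
$L$, and the last term vanishes. By induction the left side equals
$(k-1)!\,\kappa(S_n,R)$. It depends on the $n_i$ only through their sum.
Comparing powers of $W$ in (\ref{wick2}) completes the proof.
\end{proof}

\section{Ties and the continuum limit}\label{s6}

\begin{theorem}\label{t4}
Fix $k$. For the graph distance, the vector $(Y_1,\dots,Y_k)$ of (\ref{Y})
converges in law to the uniform distribution on the simplex in each of the
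following cases.
\begin{enumerate}
\item[(a)] The map is a uniform rooted bipartite quadrangulation with
$p\to\infty$ faces of a fixed closed surface, orientable or not, and $\mu$ is
uniform on its vertices.
\item[(b)] The map is a uniform rooted planar map with $n\to\infty$ edges and
any prescribed even face degrees, for which the number of vertices is at least
$cn$ with a fixed $c>0$. The measure $\mu$ is proportional to the degree.
\end{enumerate}
In case (a) the vector is also exactly uniform in every subsequential
Gromov--Hausdorff--Prokhorov limit of the maps with distances multiplied by
$p^{-1/4}$.
\end{theorem}

The condition in (b) holds whenever there are no faces of degree two. By
conditioning on the face degrees, (b) applies to large bipartite Boltzmann maps
without such faces. This includes the maps with heavy-tailed face degrees of
\cite{CMR}, whose scaling limits are not Brownian surfaces.

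\subsection*{Reduction to an estimate on ties}

We claim that it suffices to prove, for independent $x,y,z$ with law $\mu$,
\begin{equation}\label{tie}
\PP\big(|d(x,y)-d(x,z)|\le A\big)\longrightarrow0
\qquad\text{for every fixed }A .
\end{equation}

In Theorem \ref{t2}, collapse the faces of the sources to marked edges. This
removes $2k$ edges and changes no distance between the remaining vertices. In
Theorem \ref{t3}, mark the edge following each leg. In both cases we get a
uniform rooted map. By re-rooting invariance, the $k$ marks are within $o(1)$
in total variation of independent uniform edges. The proportions of edges in
the cells converge to the uniform law on the simplex.

A uniform edge can be coupled with a $\mu$-point so that, with probability
$1-o(1)$, they are within distance $2$. This is clear in case (b). In case (a),
the white diagonals of the faces form a map, and the black diagonals form its
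dual. Choose rooted spanning trees of these two maps which use disjoint sets of
faces. Send each non-root vertex to the face of its parent edge. This is an
injection from $p+\chi-2$ vertices to incident faces, out of $p$ faces. A
uniform side of a uniform face is a uniform edge, so we have the coupling.

A joint moment of the cell proportions is the probability that independent
uniform edges fall in prescribed cells. The same moment of the $Y_i$ is the
probability that independent $\mu$-points fall in the corresponding sets in
(\ref{Y}). Couple all marks and all sampled edges with $\mu$-points. The two
events then agree unless some sampled point is equidistant, up to a constant,
from two marks. By (\ref{tie}) the moments have the same limits, which proves
the claim.

Below, $d(x,e)$ is the distance from $x$ to the farther end of the edge $e$.

\subsection*{Case (a)}

We prove the stronger estimate
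\begin{equation}\label{tie2}
\lim_{\delta\to0}\ \limsup_{p\to\infty}\
\PP\big(|d(x,y)-d(x,z)|\le\delta p^{1/4}\big)=0 .
\end{equation}
For orientable surfaces this is equation (16) of \cite{Ch}. The following
argument covers every surface with $\chi\le1$. By the coupling above we may
replace $y,z$ by uniform edges $e,e'$.

Weight both sides of (CD) by the inverse of the root degree, which is the
number of corners with label $1$. On one side the root vertex becomes a uniform
vertex $x$. On the other side, after a uniform re-rooting, we get a uniform
rooted one-face map with integer labels taken up to translation. So
$d(x,e)-d(x,e')$ has the law of the label difference between the root corner
and a uniform corner of this map. There are $(p+\chi)Q(p)/2$ such labelled
maps. Bender and Canfield \cite{BC} proved that
$Q(p)\sim c_\Sigma\,p^{-5\chi/4}12^p$ with $c_\Sigma>0$.

Remove leaves repeatedly to obtain the \emph{core}, with $l\ge1$ edges. Read
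the face from the root. Record $+1$ for a step away from the core along a tree
edge, and $-1$ for any other step. This gives a walk $\xi$ with $2p$ steps
from $0$ to $-2l$. Conversely, any such walk determines the trees, by cyclic
matching of its steps, and the $2l$ unmatched steps are the sides of the core.
Thus, given $l$, the walk is uniform, and the label increments on tree edges
are independent and uniform on $\{-1,0,1\}$.

Let $3^la_l$ be the number of rooted labelled cores with $l$ edges. Then
\begin{equation}\label{core}
\sum_l a_l\,4^{-p}\binom{2p}{p-l}\asymp p^{\,1-5\chi/4}.
\end{equation}
The factor $4^{-p}\binom{2p}{p-l}$ is at most $Cp^{-1/2}e^{-l^2/2p}$, and it is
at least $C^{-1}p^{-1/2}$ for $l\le\sqrt p$. The lower bound and (\ref{core})
give $\sum_{l\le u}a_l\le Cu^{3-5\chi/2}$ for $u\ge1$. The upper bound then
gives, for $A\ge1$,
\[
\PP(l>A\sqrt p)\le C\sum_{j\ge0}(2^jA)^{3-5\chi/2}\,e^{-4^jA^2/2}.
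\]
So $l/\sqrt p$ is tight.

The corners visited at times $0$ and $t$ are separated by at least
\[
J=\xi_t-\max\Big(\min_{[0,t]}\xi,\ \min_{[t,2p]}\xi\Big)
\]
tree edges. When $l/\sqrt p$ converges, the rescaled walk converges to a
Brownian bridge with a linear drift. At a uniform time, the limit of
$J/\sqrt p$ is almost surely positive. Hence $J/\sqrt p$ is bounded away from
zero in probability.

Condition on everything except the increments on these $J$ edges. The label
difference then takes any given value with probability at most
$C/\sqrt{1+J}$. This proves (\ref{tie2}), and hence (\ref{tie}).

Finally, consider a subsequential limit space. Distances between finitely many
sampled points converge in law, and by (\ref{tie2}) ties have probability zero
in the limit. The events whose probabilities are the moments of the $Y_i$ are
therefore continuity sets. So the moments converge, and the vector in the limit
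space is uniform.

\subsection*{Case (b)}

Let the map have $v$ vertices and $m$ faces, and choose a uniform vertex $x_0$.
We use the bijection of Bouttier, Di Francesco and Guitter \cite{BDG}, which
encodes the pointed map by a bicoloured plane tree with $n$ edges.
\begin{itemize}
\item The $v-1$ labelled vertices of the tree are the vertices other than
$x_0$. Up to translation, the label is the distance to $x_0$.
\item Each face of degree $2d$ gives an unlabelled vertex of degree $d$.
\item Tree edges correspond to map edges. The labelled end of a tree edge is
the end of the map edge farther from $x_0$.
\item Around an unlabelled vertex the label increments are $\ge-1$ and sum to
zero. There are no other constraints.
\end{itemize}
All trees with these degrees have equally many labellings. So the rooted tree
is uniform, and the increments around different unlabelled vertices are
independent and uniform.

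The number of bicoloured plane trees with numbered vertices and prescribed
degrees is $(v-2)!\,(m-1)!$, whatever the degrees. Hence the degrees of the
labelled vertices, in random order, form a uniform composition of $n$ into
$v-1$ positive parts. Each of them exceeds $t$ with probability at most
\begin{equation}\label{deg}
\Big(1-\frac{v-2}{n-1}\Big)^t\le e^{-ct/2}
\end{equation}
for large $n$. With high probability all are $O(\log n)$.

Join two labelled vertices if they are consecutive around an unlabelled vertex.
With high probability, balls of bounded radius in this auxiliary graph meet
only $(\log n)^{O(1)}$ tree edges. So the auxiliary distance $\Delta$ between
the labelled ends of two uniform edges $e,e'$ tends to infinity in probability.

Given the tree, $d(x_0,e)-d(x_0,e')$ is a sum of independent terms, one for each
unlabelled vertex on the connecting path. Suppose that the path splits the
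cycle around such a vertex into arcs of lengths $a,b\ge1$, with $a+b=d$. The
term is $s-a$, where $s\in\{0,\dots,d\}$ has probability proportional to
\[
\binom{s+a-1}{a-1}\binom{d-s+b-1}{b-1}.
\]
This beta-binomial law is log-concave, with variance
$2ab/(d+1)\ge\frac23\min(a,b)$. The sum is therefore log-concave, with variance
at least $2\Delta/3$. A log-concave law on $\mathbb Z$ has all its atoms bounded
by $C(1+\text{variance})^{-1/2}$ \cite{BMM}. Consequently the function
\[
h(x)=\PP\big(|d(x,e)-d(x,e')|\le A\ \big|\ \text{map}\big)
\]
satisfies $\overline{h(x_0)}\to0$ for every $A$.

It remains to replace $x_0$ by a $\mu$-point. Let $x_1$ be the labelled end of
a third uniform edge. With $\deg$ the degree in the tree,
\[
\overline{h(x_1)}\le\frac{tv}{n}\,\overline{h(x_0)}
+\frac1n\,\overline{\sum_x\deg(x)\,\mathbf 1_{\deg(x)>t}},
\]
where $x$ runs over the labelled vertices. Let $n\to\infty$ and then
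$t\to\infty$, using (\ref{deg}). The right side tends to zero. A $\mu$-point is
a uniform end of a uniform edge, so it lies within distance one of $x_1$. This
gives (\ref{tie}) and completes the proof of Theorem \ref{t4}.\qed

\section{Conclusions}\label{s7}

The cancellation between the graphs for the local density (\ref{rho}) has one
source. The Toda flow multiplies the spectral weights by a function of energy,
and it preserves the Gaussian band ensemble up to a term at the cut. For the
matrix this gives an exact Poisson law at every band width. For the graphs it
says that volume can be moved freely between the faces, separately for each
topology. Since the argument applies to real matrices, it gives uniform Voronoi
cells on non-orientable surfaces as well as orientable ones.

The results have the following limits. Theorem \ref{t1} uses Gaussian entries
and a step profile, and it concerns the density at a cut rather than in the
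interior. On non-orientable surfaces we have treated only quadrangulations, and
we have not proved that their scaling limit exists. For arbitrary face degrees
the exact law holds in every genus, but we have removed the ties only for
planar maps.

\end{document}
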